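\documentclass[titlepage,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\begin{titlepage}
\vglue 1cm
\begin{center}
{\large\bf From Bayes Estimators to Maximum a Posteriori Estimators:\\
A Direct Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 3cm
\noindent{\bf Abstract}.\quad
A Bayes estimator with $0$-$1$ loss selects the center of a most probable
ball, and a maximum a posteriori estimator selects a highest point of the
posterior density. Bassett and Deride showed that, under a level-set
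condition, the Bayes estimators have limit points as the radius shrinks, and
that all of these are maximum a posteriori estimates. Their proof rests on the
hypo-convergence of local averages of the density. We prove the theorem
directly from the definitions, by comparing the masses of two balls. The
argument takes a few lines and keeps the full generality of the theorem,
including discontinuous and unbounded densities.

\vskip 1.5cm
\noindent{\bf Keywords}: posterior mode, Bayes estimator, $0$-$1$ loss,
level set.

\medskip
\end{titlepage}

\section{Introduction}

The aim of this note is to give a short proof of the limiting relationship
between Bayes estimators with $0$-$1$ loss and maximum a posteriori (MAP)
estimators. Bassett and Deride \cite{BD} showed that this relationship can fail
even for a continuous posterior density with a unique maximizer. Their main
theorem \cite[Thm.~5.4]{BD} restores it when some upper level set of the
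density is bounded and has nonempty interior.

Our proof of that theorem rests on one observation. Fix a level $t$ below the
supremum of the density. At every small radius, there is a ball on which the
density exceeds $t$. A most probable ball of that radius carries at least as
much mass, so the density exceeds $t$ somewhere on it too. Using this at one
level shows that the Bayes estimates are bounded. Using it at all levels shows
that their limit points maximize the density.

The earlier proof goes through variational convergence. In \cite{BD} the
averages of the density over small balls are shown to hypo-converge to the
density, by a diagonal construction. The averages are then shown to be upper
semi-continuous with a bounded level set, and their suprema are controlled by a
characterization of hypo-convergence \cite[7.29]{RW}. A closely related route
combines the epi-convergence theorem for mollified functions of Ermoliev,
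Norkin and Wets \cite{ENW} with the theorem on convergence of minimizers
\cite[7.33]{RW}; see \cite{NPK}. Most probable balls also have a literature of
their own. On the line they are the modal intervals of \cite{Chernoff} and
\cite[\S3.5]{Gneiting}, and \cite[Thm.~2.4]{DPS} treats a kernel analogue for
Lipschitz densities. In general spaces, small balls are used to define modes
when no density is available \cite{DLSV,CHKP,LS,KLS}.

The present argument differs from the variational ones in that it needs no
convergence of functions, in any sense. It uses no auxiliary lemma and quotes
no theorem other than Bolzano--Weierstrass. Two of its ingredients are
borrowed. Reaching the values of a discontinuous function through its
continuity points is the idea behind strong semi-continuity in \cite{ENW} and
behind the class of densities in \cite{BD}. Testing an optimizer against a
fixed competitor is familiar from consistency proofs such as \cite{Wald}. Our
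contribution is to show that these two steps already prove the whole theorem.

The paper proceeds as follows. Sections \ref{sec:2} and \ref{sec:3} recall the
estimators and the class of densities. Section \ref{sec:4} gives an example
which explains why the proof looks at points near the Bayes estimates. No later
proof depends on it. Section \ref{sec:5} proves the theorem.

We end with notation. Sequences carry a superscript index, as in $\theta^\nu$,
and a limit point of a sequence is the limit of a subsequence. We write
$\B(\theta,r)$ for the open Euclidean ball in $\R^n$ with center $\theta$ and
radius $r$, and $\mu$ for Lebesgue measure. Results of \cite{BD} are numbered
as in the arXiv version.

\section{Bayesian Background}\label{sec:2}

Let $\X$ be the sample space and $\R^n$ the parameter space. Each observation
$x\in\X$ determines a posterior probability density $\pi(\cdot|x)$ with respect
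to $\mu$. As in \cite{BD}, an \emph{estimator} is any function from $\X$ to
$\R^n$. It is a \emph{MAP estimator} if its value at each $x$ maximizes
$\pi(\cdot|x)$.

For $\nu=1,2,\dots$, the \emph{$0$-$1$ loss} $L^\nu(\theta,z)$ equals $0$ if
$\norm{\theta-z}<1/\nu$ and equals $1$ otherwise. A \emph{Bayes estimator}
$\hat\theta^\nu_B$ minimizes, at each $x$, the posterior expected loss
\[
\int_{\R^n}L^\nu(\theta,z)\,\pi(z|x)\,dz
=1-\int_{\B(\theta,1/\nu)}\pi(z|x)\,dz .
\]
Thus $\hat\theta^\nu_B(x)$ is the center of a ball of greatest posterior mass
among those of radius $1/\nu$.

\section{Upper Semi-Continuous Densities}\label{sec:3}

Changing a density on a null set can change its maximizers, so a version has to
be fixed. We use the definition of \cite[\S3.2]{BD}. A probability density
$f:\R^n\to[0,\infty]$ is an \emph{upper semi-continuous (usc) density} if there
is a set $C$ with $\mu(\R^n\setminus C)=0$ such that $f$ is continuous at every
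point of $C$ and, for every $\theta\in\R^n$,
\begin{equation}\label{usc}
f(\theta)=\sup\Big\{\limsup_\nu f(z^\nu)\;:\;
z^\nu\in C,\ z^\nu\to\theta\Big\}.
\end{equation}
The value $\infty$ is allowed. Our standing assumption is the one made in
\cite{BD}.

\begin{assumption}\label{assump}
For every $x\in\X$, the posterior $\pi(\cdot|x)$ is a usc density.
\end{assumption}

\section{Counterexample to a Shortcut}\label{sec:4}

One might try to show that the density at the Bayes estimates tends to its
supremum, and then appeal to semi-continuity. This fails, because the density
can be zero at those estimates for all large $\nu$. To see it, we cut holes in
the triangular density of \cite[Ex.~2.2]{CHKP}. Let
\[
H=\bigcup_{k\ge4}\Big(\frac1k-8^{-k},\,\frac1k+8^{-k}\Big),
\qquad
g(u)=\begin{cases}1-u & u\in[0,1]\setminus H,\\ 0&\text{otherwise,}\end{cases}
\]
and let the posterior be $f=g/\int g$. The intervals forming $H$ have disjoint
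closures. The only discontinuities of $f$ are their endpoints and $0$, and
\eqref{usc} holds at each of these. So $f$ is a usc density with bounded
support, and its unique maximizer is $0$. We make two calculations.

\begin{enumerate}[i.]
\item Given $a>0$, let $k$ be the least index whose interval meets $(0,a)$.
Then $a>1/(2k)$, and therefore
\[
\mu\big(H\cap(0,a)\big)\le\sum_{j\ge k}2\cdot8^{-j}
<3\cdot 8^{-k}<\frac1{4k^2}<a^2 .
\]

\item Fix $\nu\ge4$, and put $\ell=2/\nu$ and $m(s)=\int_s^{s+\ell}g$. For
$s<0$ we have $m(s)\le m(0)$, since $g$ vanishes on the negative axis. For
$s>0$, put $a=\min\{s,\ell\}$ and $b=\max\{s,\ell\}$. If $0<u<a$, then
$g(u)\ge1-u-\mathbf 1_H(u)$, and $g(u+b)\le1-u-\ell$ because $u+\ell<1$. Hence
\[
m(0)-m(s)=\int_0^a\big(g(u)-g(u+b)\big)\,du
\ge\ell a-\mu\big(H\cap(0,a)\big)>0 .
\]
\end{enumerate}
It follows that $1/\nu$ is a Bayes estimate for every $\nu\ge4$. It lies in
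$H$, so $f(1/\nu)=0$.

\section{Convergence results}\label{sec:5}

We first treat a single density. The following proof contains all of the
analysis.

\begin{theorem}\label{det}
Let $f$ be a usc density, and for each $\nu$ let $\theta^\nu$ maximize
$\theta\mapsto\int_{\B(\theta,1/\nu)}f$. Then every limit point of $\theta^\nu$
maximizes $f$. If $\{f>\alpha\}$ is nonempty and bounded for some
$\alpha\in\R$, then the sequence $\theta^\nu$ is bounded.
\end{theorem}

\begin{proof}
Fix a real number $t<\sup f$. By \eqref{usc} there is a point $y\in C$ with
$f(y)>t$. By continuity at $y$, for all large $\nu$ we have $f>t$ on
$\B(y,1/\nu)$, and hence
\[
\int_{\B(\theta^\nu,1/\nu)}f\;\ge\;\int_{\B(y,1/\nu)}f
\;>\;t\,\mu\big(\B(\theta^\nu,1/\nu)\big),
\]
the two balls having equal volume. So $f>t$ on a subset of
$\B(\theta^\nu,1/\nu)$ of positive measure, and this subset must meet $C$. For
all large $\nu$ we can therefore choose
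\[
z^\nu\in C\quad\text{with}\quad
\norm{z^\nu-\theta^\nu}<1/\nu\quad\text{and}\quad f(z^\nu)>t .
\]

Any limit point $\bar\theta$ of $\theta^\nu$ is a limit point of $z^\nu$, so
\eqref{usc} gives $f(\bar\theta)\ge t$. Since $t<\sup f$ was arbitrary,
$f(\bar\theta)=\sup f$, whether this is finite or infinite.

If $\{f>\alpha\}$ is nonempty and bounded, take $t=\alpha$. Then $z^\nu$ is
bounded, and so is $\theta^\nu$.
\end{proof}

Applying this at each observation gives the main result, which is
\cite[Thm.~5.4]{BD}.

\begin{theorem}[Bassett and Deride]\label{main}
Under Assumption \ref{assump}, suppose that for every $x\in\X$ there is an
$\alpha$, possibly depending on $x$, for which
$\{\theta:\pi(\theta|x)>\alpha\}$ is bounded with nonempty interior. Let
$\hat\theta^\nu_B$ be any Bayes estimators for the losses $L^\nu$.
\begin{enumerate}[(i)]
\item Some MAP estimator $\hat\theta_{MAP}$ has the property that, for all $x$,
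$\hat\theta_{MAP}(x)$ is a limit point of $\hat\theta^\nu_B(x)$.
\item For all $x$, each limit point of $\hat\theta^\nu_B(x)$ is the value at
$x$ of a MAP estimator.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{det} with $f=\pi(\cdot|x)$, the sequence $\hat\theta^\nu_B(x)$
is bounded, so it has a limit point, and all of its limit points maximize
$\pi(\cdot|x)$. Choosing one for each $x$ defines a MAP estimator, which gives
(i). Any limit point may be chosen at any given $x$, which gives (ii).
\end{proof}

The proof of the main theorem is now complete. For completeness, we also
recover the statements that accompany it in \cite{BD}.

The deterministic result \cite[Thm.~5.3]{BD} assumes instead that
$\{f\ge\alpha\}$ is bounded with nonempty interior. The same comparison
applies. For large $\nu$ this set contains a ball of radius $1/\nu$, so
$f<\alpha$ cannot hold throughout $\B(\theta^\nu,1/\nu)$. Thus $\theta^\nu$ is
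again bounded, and its limit points maximize $f$ by Theorem \ref{det}.

That result also asserts that the maximizers $\theta^\nu$ exist for large
$\nu$. They exist for every $\nu$ and every density, as is known in much greater
generality \cite[Thm.~4.6]{LS}. Indeed, by dominated convergence the function
$\theta\mapsto\int_{\B(\theta,1/\nu)}f$ is continuous (spheres are null sets)
and tends to $0$ at infinity. It is positive somewhere, so it attains its
maximum.

Finally, the level-set condition holds automatically under the shape
constraints of \cite[Thm.~5.5, Cor.~5.6]{BD}. The volume argument below is
theirs. Recall that a function is quasiconcave if its upper level sets are
convex, and that log-concave functions are quasiconcave.

\begin{corollary}
Under Assumption \ref{assump}, if every posterior $\pi(\cdot|x)$ is
quasiconcave, and in particular if every posterior is log-concave, then
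conclusions (i) and (ii) of Theorem \ref{main} hold.
\end{corollary}

\begin{proof}
Let $f=\pi(\cdot|x)$ and $0<\alpha<\sup f$. The set $S=\{f>\alpha\}$ is convex
and has measure at most $1/\alpha$. As in the proof of Theorem \ref{det}, it
contains a ball $\B(y,\delta)$. For $\theta\in S\setminus\{y\}$, it contains
the cone with apex $\theta$ whose base is the central section of this ball
orthogonal to $\theta-y$. This cone has volume $c\norm{\theta-y}$, where $c>0$
depends only on $n$ and $\delta$. Hence $\norm{\theta-y}\le1/(c\alpha)$, so $S$
is bounded and Theorem \ref{main} applies.
\end{proof}

\end{document}
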